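# A short proof and a correction of a synchronization criterion for nonlinearly coupled Chua oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feketa et al. (2019) state that Chua oscillators coupled through their first coordinates by a sector-bounded function synchronize exponentially whenever an auxiliary matrix is Hurwitz. This paper gives a short proof, based on one quadratic Lyapunov function, for all circuit parameters with $2\beta\ge\gamma(\gamma-1)$. The restriction cannot be removed: for every other pair $(\beta,\gamma)$ the statement has a counterexample. After one constant in the matrix is replaced, the same proof gives a criterion valid for all $\beta>0$ and $\gamma\ge0$.

## 1. Introduction

The Chua circuit is a standard test case for the synchronization of chaotic systems. It has three states and a single piecewise linear element, so global conditions on the coupling can often be written down explicitly (Wu and Chua, 1994).

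For two circuits without inductor resistance ($\gamma=0$), linear feedback of the first state was treated by Chen et al. (2010) with the invariance principle. For networks, Wu and Chua (1995) related the required coupling to the spectrum of the graph. Scardovi et al. (2010) obtained synchronization conditions from incremental passivity and diagonal stability. Kim and De Persis (2015) used the stored energy to show that the Chua circuit with $\gamma=0$ is incrementally output-feedback passive.

The closest work is Feketa et al. (2019). Their Theorem 3 allows any graph, any sector-bounded coupling and any $\gamma\ge0$, and asserts exponential synchronization if a matrix $\mathbf M$ is Hurwitz. The argument passes through a case analysis of signs, integral representations of the errors and a comparison system. It also uses a bound on a matrix exponential that does not hold in general. No other proof is known to the present author.

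In this paper that theorem is proved for $2\beta\ge\gamma(\gamma-1)$, with the same matrix and no further hypothesis. This range contains every circuit with $\gamma\le1$, including both examples of the original paper. **Without this restriction the theorem is false**, and a counterexample is given for each remaining pair $(\beta,\gamma)$. The proof also yields a corrected criterion for all parameters.

The methods are classical. The sector nonlinearity is read as a variable gain, as in absolute stability theory, and storage functions are added with diagonal weights (Moylan and Hill, 1978). What is added here is a storage function adapted to this criterion, together with the exact range of $(\beta,\gamma)$ on which the criterion is valid.

Section 2 describes the network. Section 3 contains the proof, the counterexamples and a numerical example. Section 4 specializes to two oscillators, and Section 5 concludes.

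## 2. Problem Statement

Consider $N\ge2$ oscillators with states $\boldsymbol x_i=(x_{i1},x_{i2},x_{i3})$ and outputs $y_i=x_{i1}$, governed by

$$
\begin{aligned}
\dot x_{i1}&=\alpha\big(-x_{i1}+x_{i2}-f(x_{i1})\big)+u_i,\\
\dot x_{i2}&=x_{i1}-x_{i2}+x_{i3},\\
\dot x_{i3}&=-\beta x_{i2}-\gamma x_{i3},
\end{aligned}
\qquad u_i=-\sum_{j=1}^N\alpha_{ij}\,k(y_i-y_j).
\tag{1}
$$

Here $\alpha,\beta>0$, $\gamma\ge0$, $a<b<0$, and

$$f(x)=ax+\tfrac12(b-a)\big(|x+1|-|x-1|\big).$$

The function $f$ is odd and has Lipschitz constant $|a|$. The coupling $k$ is locally Lipschitz. The coefficients $\alpha_{ij}\in\{0,1\}$, with $\alpha_{ii}=0$, describe a possibly directed graph with degrees $\kappa_i=\sum_j\alpha_{ij}$.

The network *synchronizes exponentially* if there are $C,\lambda>0$ such that every solution satisfies, in the Euclidean norm,

$$
\sum_{i=2}^N\|\boldsymbol x_i(t)-\boldsymbol x_1(t)\|^2\le C\,\mathrm e^{-\lambda t}\sum_{i=2}^N\|\boldsymbol x_i(0)-\boldsymbol x_1(0)\|^2,\qquad t\ge0.
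\tag{2}
$$

## 3. Synchronization Conditions

Write $\boldsymbol x_i-\boldsymbol x_1=(e_i,p_i,q_i)$ and $\boldsymbol\eta_i=(p_i,q_i)^T$. Then $e_1=0$ and

$$
\dot e_i=-\alpha e_i-\alpha\big(f(y_i)-f(y_1)\big)+\alpha p_i+u_i-u_1,
\tag{3}
$$

$$
\dot{\boldsymbol\eta}_i=\mathbf A_0\boldsymbol\eta_i+\begin{bmatrix}1\\0\end{bmatrix}e_i,
\qquad
\mathbf A_0=\begin{bmatrix}-1&1\\-\beta&-\gamma\end{bmatrix}.
\tag{4}
$$

The matrix $\mathbf A_0$ has negative trace and positive determinant, so it is Hurwitz. Let $-\mu_0$ be the largest real part of its eigenvalues. The trace gives $0<\mu_0\le(1+\gamma)/2$. Define also

$$
\mu_*=\min\left\{\frac{(1+\gamma)^2}{1+2\gamma},\ 1+\frac\beta\gamma\right\},
$$

where the second entry is $+\infty$ if $\gamma=0$.

### 3.1 Sector-bounded coupling

**Assumption 1.** There are constants $k_2\ge k_1\ge0$ such that $k_1\le k(\xi)/\xi\le k_2$ for $\xi\ne0$, and $k(0)=0$.

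This is the assumption of Feketa et al. (2019), except that $k$ need not be odd. Under it the right-hand side of (1) grows at most linearly, so solutions exist for all time.

For $i,j\in\{2,\dots,N\}$ with $i\ne j$, and for $\mu>0$, set

$$
P_{ii}=\alpha(|a|-1)-k_1\kappa_i,\qquad
P_{ij}=(k_2-k_1)\alpha_{ij}+k_2|\alpha_{ij}-\alpha_{1j}|,
$$

$$
\mathbf M(\mu)=\begin{bmatrix}\mathbf P&\alpha\mathbf I\\ \mathbf I&-\mu\mathbf I\end{bmatrix}.
$$

The matrix $\mathbf M$ in equation (18) of Feketa et al. (2019) is exactly $\mathbf M(\mu_0)$. Every $\mathbf M(\mu)$ is a Metzler matrix, meaning that its off-diagonal entries are nonnegative.

The first lemma is standard (see Rantzer, 2012, Proposition 1). Its proof is included for completeness.

**Lemma 2.** *If $\mathbf M$ is Metzler and Hurwitz, there is a positive diagonal matrix $\mathbf D$ with $\boldsymbol z^T\mathbf D\mathbf M\boldsymbol z\le-2\|\boldsymbol z\|^2$ for all $\boldsymbol z$.*

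**Proof.** For large $c$, the matrix $\mathbf M+c\mathbf I$ is nonnegative, so $\mathrm e^{\mathbf Mt}\ge \mathrm e^{-ct}\mathbf I$ entrywise for $t\ge0$. With $\mathbf 1$ the vector of ones, $\boldsymbol v=\int_0^\infty \mathrm e^{\mathbf Mt}\mathbf 1\,dt$ is therefore positive, and $\mathbf M\boldsymbol v=-\mathbf 1$. Likewise $\mathbf M^T\boldsymbol w=-\mathbf 1$ for a positive $\boldsymbol w$.

Put $\mathbf D=\operatorname{diag}(w_i/v_i)$. Then $\mathbf S=\mathbf D\mathbf M+\mathbf M^T\mathbf D$ is symmetric and Metzler, and $\mathbf S\boldsymbol v=-\mathbf D\mathbf 1-\mathbf 1$ has negative entries. The inequality $2z_iz_j\le z_i^2v_j/v_i+z_j^2v_i/v_j$, which is an equality for $i=j$, gives
$$\boldsymbol z^T\mathbf S\boldsymbol z\le\sum_i(\mathbf S\boldsymbol v)_i\,z_i^2/v_i .$$
So $\mathbf S$ is negative definite, and it remains to rescale $\mathbf D$. $\square$

The second lemma concerns (4), with the index $i$ omitted. It uses phase variables in the manner of Brockett and Willems (1965).

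**Lemma 3.** *If $0<\mu\le\mu_*$, there is a quadratic form $W(\boldsymbol\eta)\ge0$ such that $\dot W\le e^2-\mu ep$ along (4).*

**Proof.** Put $T=1+\gamma$, $m=T-\mu$, $g=\mu\gamma$ and $d=\beta+\gamma-g$. The condition $\mu\le\mu_*$ says that $Tm\ge g$ and $d\ge0$. In particular $m\ge0$.

Let $r=-q/\beta$ and $s=\ddot r+dr$. By (4), $p=\dot r+\gamma r$ and $e=\dot p+p+\beta r$, so
$$e=s+T\dot r+gr,\qquad e-\mu p=s+m\dot r .$$
Since $r$ and $\dot r$ are linear in $\boldsymbol\eta$, a quadratic form in $\boldsymbol\eta$ is defined by
$$2W=(T+m)(\dot r^2+dr^2)+2gr\dot r+gmr^2 .$$
From $Tm\ge g$ we get $2W\ge(T\dot r+gr)^2/T\ge0$. Differentiation gives
$$\dot W=(T+m)\dot rs+g\dot r^2+gr(s-dr)+gmr\dot r,$$
and hence
$$e(e-\mu p)-\dot W=s^2+(Tm-g)\dot r^2+gdr^2\ge0.\qquad\square$$

Now let Assumption 1 hold, and let $\mathbf M(\mu)$ be Hurwitz for some $0<\mu\le\mu_*$.

*The coupling.* At each time, $k(y_i-y_j)=c_{ij}(e_i-e_j)$ with some $c_{ij}\in[k_1,k_2]$. Therefore
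$$
u_i-u_1=-\Big(\sum_{j=1}^N\alpha_{ij}c_{ij}\Big)e_i+\sum_{j=2}^N(\alpha_{ij}c_{ij}-\alpha_{1j}c_{1j})e_j .
$$
Since $\alpha_{ii}=0$, the total coefficient of $e_i$ is at most $-k_1\kappa_i$. For $j\ne i$, the coefficient of $e_j$ equals $\alpha_{ij}(c_{ij}-c_{1j})+(\alpha_{ij}-\alpha_{1j})c_{1j}$, whose modulus is at most $P_{ij}$. Multiplying (3) by $e_i$ and using the Lipschitz bound on $f$ gives

$$
e_i\dot e_i\le\sum_{j=2}^NP_{ij}|e_i||e_j|+\alpha e_ip_i .
\tag{5}
$$

*The Lyapunov function.* Take $\mathbf D$ from Lemma 2 and call its first $N-1$ diagonal entries $\delta_2,\dots,\delta_N$. Set
$$
V_0=\sum_{i=2}^N\delta_i\Big(\frac{e_i^2}{2}+\frac\alpha\mu W(\boldsymbol\eta_i)\Big),\qquad
\boldsymbol z=\Big(|e_2|,\dots,|e_N|,\frac{|e_2|}\mu,\dots,\frac{|e_N|}\mu\Big)^T .
$$
When (5) and Lemma 3 are combined, the terms $e_ip_i$ cancel. The last $N-1$ entries of $\mathbf M(\mu)\boldsymbol z$ vanish, so

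$$
\dot V_0\le\sum_{i=2}^N\delta_i|e_i|\Big(\sum_{j=2}^NP_{ij}|e_j|+\frac\alpha\mu|e_i|\Big)
=\boldsymbol z^T\mathbf D\mathbf M(\mu)\boldsymbol z\le-2\sum_{i=2}^Ne_i^2 .
$$

To obtain decay of $\boldsymbol\eta_i$ as well, let $\mathbf H$ be the positive definite solution of $\mathbf A_0^T\mathbf H+\mathbf H\mathbf A_0=-2\mathbf I$, and let $\varepsilon=\|\mathbf H\|^{-2}$. By (4),
$$
\frac{d}{dt}\big(\varepsilon\boldsymbol\eta_i^T\mathbf H\boldsymbol\eta_i\big)
=-2\varepsilon\|\boldsymbol\eta_i\|^2+2\varepsilon e_i(\mathbf H\boldsymbol\eta_i)_1
\le e_i^2-\varepsilon\|\boldsymbol\eta_i\|^2 .
$$
Thus $V=V_0+\varepsilon\sum_{i\ge2}\boldsymbol\eta_i^T\mathbf H\boldsymbol\eta_i$ is a positive definite quadratic form in the errors, and
$$\dot V\le-\sum_{i=2}^N\big(e_i^2+\varepsilon\|\boldsymbol\eta_i\|^2\big)\le-\lambda V$$
for some $\lambda>0$. This implies (2).

*The choice $\mu=\mu_0$.* The first entry in the definition of $\mu_*$ always exceeds $(1+\gamma)/2$. The second is at least $(1+\gamma)/2$ exactly when $2\beta\ge\gamma(\gamma-1)$. In that case $\mu_0\le(1+\gamma)/2\le\mu_*$. The following theorem is now proved.

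**Theorem 4.** *Let Assumption 1 hold.*

1. *If $\mathbf M(\mu)$ is Hurwitz for some $0<\mu\le\mu_*$, then (1) synchronizes exponentially.*
2. *In particular, if $2\beta\ge\gamma(\gamma-1)$ and $\mathbf M(\mu_0)$ is Hurwitz, then (1) synchronizes exponentially.*

The proof needs no case analysis, integral representation or comparison principle. For the original criterion with $\gamma\le1$ it is shorter still. There $\mu=\mu_0\le1$, and Lemma 3 holds with the usual stored energy $W=\frac\mu2(p^2+q^2/\beta)$, because
$$e^2-\mu ep-\dot W=(1-\mu)e^2+\mu(e-p)^2+\mu\gamma q^2/\beta .$$

### 3.2 Necessity of the parameter condition

Outside the range of part 2, the original theorem fails, and $\mu_*$ is the largest constant that can replace $\mu_0$.

**Proposition 5.** *Let $2\beta<\gamma(\gamma-1)$. Then $\mu_*=1+\beta/\gamma<\mu_0$. Let moreover $\mu>\mu_*$, $\alpha>0$ and $a<b<0$ with $a\le-1$. Then there are a complete graph and a linear coupling with positive gain for which $\mathbf M(\mu)$ is Hurwitz and (1) has an equilibrium with $\boldsymbol x_1\ne\boldsymbol x_2$.*

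**Proof.** The hypothesis gives $\mu_*=1+\beta/\gamma<(1+\gamma)/2$. The eigenvalues of $-\mathbf A_0$ are the roots of $\xi^2-(1+\gamma)\xi+\beta+\gamma$. This polynomial takes the value $\mu_*(\mu_*-1)>0$ at $\mu_*$, which lies to the left of its vertex. So real roots exceed $\mu_*$, while nonreal roots have real part $(1+\gamma)/2$. In both cases $\mu_0>\mu_*$.

Put $\theta=1/\mu_*=\gamma/(\beta+\gamma)$ and $h_0=\alpha(|a|-1+1/\mu)>0$. Since $\theta>1/\mu$ and $f(y)/y\to a$ as $y\to\infty$, there is $y>0$ with
$$h:=\alpha\big(\theta-1-f(y)/y\big)>h_0 .$$
Choose $N$ with $(N-1)h/N>h_0$. Take the complete graph on $N$ nodes and $k(\xi)=h\xi/N$, with $k_1=k_2=h/N$.

Then $\mathbf P=\rho\mathbf I$ with $\rho=\alpha(|a|-1)-(N-1)h/N<-\alpha/\mu$. By the trace and determinant test,

$$
\begin{bmatrix}\rho&\alpha\\1&-\mu\end{bmatrix}\text{ is Hurwitz}\iff\rho<-\frac\alpha\mu .
\tag{6}
$$

Up to a permutation of coordinates, $\mathbf M(\mu)$ is a direct sum of such blocks, so it is Hurwitz.

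Finally, set $\boldsymbol x_1=-\boldsymbol x_2=y\,(1,\theta,\theta-1)$ and $\boldsymbol x_i=\boldsymbol 0$ for $i\ge3$. The second and third right-hand sides of (1) vanish by the choice of $\theta$. The outputs sum to zero, so $u_i=-hy_i$. Since $f$ is odd, the first right-hand side equals $hy_i+u_i=0$. $\square$

The step that fails in Feketa et al. (2019) is the bound $\|\mathrm e^{\mathbf A_0t}\|\le \mathrm e^{-\mu_0t}$, used when norms are taken in their equation (15). If the eigenvalues are $-\mu_0\pm\mathrm i\omega$ with $\omega>0$, the upper left entry of $\mathrm e^{\mathbf A_0t}$ is
$$\mathrm e^{-\mu_0t}\Big(\cos\omega t+\frac{\gamma-1}{2\omega}\sin\omega t\Big).$$
This exceeds $\mathrm e^{-\mu_0t}$ at some times whenever $\gamma\ne1$. The bound therefore fails in both of their examples, although Theorem 4 confirms the conclusions drawn there.

### 3.3 Numerical example

**Example 1.** The first example of Feketa et al. (2019) is the complete graph with $N=20$, $\alpha=15.61$, $\beta=25.581$, $\gamma=0$, $a=-1.142$ and $b=-0.715$. Take $k(\xi)=k_1\xi+\arctan\xi$, so that $k_2=k_1+1$.

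The matrix $\mathbf P$ is symmetric with largest eigenvalue $\alpha(|a|-1)-19k_1+18$. Diagonalizing it and applying (6) shows that $\mathbf M(\mu)$ is Hurwitz exactly when
$$19k_1>18+\alpha\big(|a|-1+1/\mu\big).$$
For $\mu_0=1/2$ the threshold for $k_1$ is about $2.707$, which covers their choice $k_1=3$. For $\mu_*=1$ it drops to about $1.886$.

## 4. Synchronization of two oscillators

Let $N=2$, $\alpha_{12}=\alpha_{21}=1$ and $k(\xi)=k\xi$ with a constant $k>0$.

**Corollary 6.** *The two oscillators synchronize exponentially if*

$$
k>\alpha\Big(|a|-1+\frac1{\mu_*}\Big).
\tag{7}
$$

**Proof.** Here $\mathbf P$ is the scalar $\alpha(|a|-1)-k$. Apply (6) and Theorem 4 with $\mu=\mu_*$. $\square$

Since $\mu_*\ge1$, the condition $k>\alpha|a|$ suffices for every $\gamma\ge0$. For $\gamma=0$ it coincides with (7), and it is the bound of Chen et al. (2010) as quoted by Feketa et al. (2019). The second example of the latter paper has $\alpha=10$, $\beta=15$, $\gamma=0.1$ and $a=-1.31$. There (7) lowers the threshold from about $21.28$ to about $13.02$.

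**Example 2.** Two oscillators already show that $\mu_0$ cannot be used in general. Take
$$\alpha=20,\quad\beta=1,\quad\gamma=3,\quad a=-0.4,\quad b=-0.35,\quad k=1 .$$
Then $\mu_0=2$, and
$$\mathbf M(\mu_0)=\begin{bmatrix}-13&20\\1&-2\end{bmatrix}$$
has trace $-15$ and determinant $6$, so it is Hurwitz. However, $\boldsymbol x_1=-\boldsymbol x_2=(1,\tfrac34,-\tfrac14)$ is an equilibrium of (1), because
$$20\big(-1+\tfrac34+0.35\big)-2=0,\qquad 1-\tfrac34-\tfrac14=0,\qquad-\tfrac34+\tfrac34=0 .$$
This contradicts Theorem 3 and Corollary 4 of Feketa et al. (2019) as stated. The corrected condition (7) requires $k>3$.

## 5. Conclusion and Outlook

For sector-bounded coupling, the Hurwitz criterion of Feketa et al. (2019) follows from one quadratic Lyapunov function when $2\beta\ge\gamma(\gamma-1)$. For every other pair $(\beta,\gamma)$ it fails for some network. Replacing $\mu_0$ by $1+\beta/\gamma$ repairs it there, and no larger constant does so for all networks.

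The gains $c_{ij}$ enter the proof only through their bounds at each instant. This suggests applying the same function to memristive links whose conductances stay in $[k_1,k_2]$. The best constant in the range $2\beta\ge\gamma(\gamma-1)$ has not been determined here.

## References

Brockett, R.W. and Willems, J.L. (1965). Frequency domain stability criteria, Part I. *IEEE Transactions on Automatic Control*, 10(3), 255–261.

Chen, F., Zhang, C., Ji, G., Zhai, S., and Zhou, S. (2010). Chua system chaos synchronization using single variable feedback based on LaSalle invariance principal. *Proceedings of the IEEE International Conference on Information and Automation*, 301–304.

Feketa, P., Schaum, A., Meurer, T., Michaelis, D., and Ochs, K. (2019). Synchronization of nonlinearly coupled networks of Chua oscillators. arXiv:1904.00484. Statement and equation numbers refer to this version.

Kim, H. and De Persis, C. (2015). Adaptation and disturbance rejection for output synchronization of incrementally output-feedback passive systems. arXiv:1509.03840.

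Moylan, P.J. and Hill, D.J. (1978). Stability criteria for large-scale systems. *IEEE Transactions on Automatic Control*, 23(2), 143–149.

Rantzer, A. (2012). Distributed control of positive systems. arXiv:1203.0047.

Scardovi, L., Arcak, M., and Sontag, E.D. (2010). Synchronization of interconnected systems with applications to biochemical networks: an input-output approach. *IEEE Transactions on Automatic Control*, 55(6), 1367–1379. arXiv:0903.1882.

Wu, C.W. and Chua, L.O. (1994). A unified framework for synchronization and control of dynamical systems. *International Journal of Bifurcation and Chaos*, 4(4), 979–998.

Wu, C.W. and Chua, L.O. (1995). Application of graph theory to the synchronization in an array of coupled nonlinear oscillators. *IEEE Transactions on Circuits and Systems I*, 42(8), 494–497.
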